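\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\done}{\hfill$\square$\vspace{12pt}}

\begin{document}

\begin{center}
\textbf{Default Laws of Time and Space Varying Copulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Abstract}
We study which laws of default at one fixed horizon can be produced by
correlating $n$ given diffusions. For firms of Merton type and every $n$, each
distribution of the number of defaults that some copula permits is produced
exactly by a correlation depending on time and on all the firm values. Every
joint law of the default indicators is produced if and only if $n\leq 6$. More
generally, suppose that the conditional default probabilities of the firms share
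one volatility function. We show that the worst-case Wasserstein error in
fitting the number of defaults is zero, at most two, or of order $n$, and we
give the exact conditions for each case. The bound of two names holds for first
passage models with a common normalized drift. Up to a deterministic clock, the
neutral Wright--Fisher diffusion is the only margin in this class that produces
every joint law, in every dimension and from every starting time.

\section{Introduction and motivation}
Sklar's Theorem allows any copula to be attached to any margins. When the margins
are diffusions in a common filtration, the modeller chooses only the
instantaneous correlation of the driving Brownian motions, and the copula is an
output. Crane~\cite{Crane}, following Galichon, derived the equation for this
output in $n$ dimensions and proposed it as a model for Collateralized Debt
Obligations (CDOs). To use such a model one must know which default laws it can
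be fitted to. In this article, for a single horizon, we
\begin{description}
\item[(a)] classify the common marginal dynamics according to whether the number
of defaults can always be fitted exactly, to within a bounded error, or only
with an error proportional to the portfolio (Theorem 3.1),
\item[(b)] show that Merton margins produce every joint default law for six
firms but not for seven, and identify the margins that have no such limit
(Theorem 4.1), and
\item[(c)] show that for Merton margins the fit is achieved by a local
correlation, which is nondegenerate and smooth in space when the target is not
on the boundary of the feasible set (Theorem 5.1).
\end{description}

The results bear on both applications suggested in~\cite{Crane}.
\begin{itemize}
\item \textit{Credit derivatives}. With equal notionals and tranche payoffs
settled at one date, any tranche prices that a copula can explain are also
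explained by Merton firms with a state dependent correlation. With unequal
notionals, the expected losses of all tranches can be matched simultaneously to
within twice the largest notional, however large the portfolio.
\item \textit{Genetic drift}. Neutral gene frequencies can be correlated so that
their fixation events have any joint law with the right margins. This follows
from the familiar rule for merging alleles. We show that the property, required
from every starting time, characterizes neutral drift, and that seven genes are
enough to test it.
\end{itemize}

\subsection{Notation and Definitions}
Let $D=(D_1,\ldots,D_n)\in\{0,1\}^n$ record which firms have defaulted at the
horizon $T$, and let $p_i=\E D_i$. By Sklar's Theorem, the laws of
$(\one\{U_i\leq p_i\})_{i\le n}$, where the law of $U$ ranges over all
$n$-copulas, are exactly the laws on $\{0,1\}^n$ with mean $p$. Given notionals
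$w_i>0$, the loss is $L=\sum_i w_iD_i$. We compare loss distributions by
\[
W_1(\law L,\law L')=\int_0^\infty\big|\Pr\{L>s\}-\Pr\{L'>s\}\big|\,ds .
\]
This equals the least value of $\E|L-L'|$ over all couplings. Tranche payoffs
$(L-a)^+-(L-b)^+$ are $1$-Lipschitz, so $W_1$ bounds the error in all of them at
once. The standard normal distribution function and density are $\Phi$ and
$\varphi$, and
\[
I(x)=\varphi(\Phi^{-1}(x)),\qquad I(0)=I(1)=0 .
\]

\subsection{Model of Galichon and Crane}
The firm values are individually Markov diffusions,
\begin{equation}\label{E:X}
dX_i=\mu_i(X_i)\,dt+\tilde\sigma_i(X_i)\,dB_i,\qquad dB_i\,dB_j=\rho_{ij}\,dt .
\end{equation}
In~\cite{Crane}, $\rho_{ij}$ is a given function of $(X_i,X_j)$, and the forward
equation for the copula of $X(t)$ is derived. We allow $\rho$ to be any adapted
correlation matrix, and in Section 5 we reduce it to a function of $(t,X(t))$,
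that is, to a local correlation as in~\cite{Langnau}. This class is larger than
the pairwise class of~\cite{Crane}. Our impossibility results therefore apply to
the pairwise class. Our constructions are not claimed to lie in it.

\subsection{Couplings of Jaworski, Krzywda, Bosc and Deschatre}
The inverse problem has mainly been studied for two processes. Jaworski and
Krzywda~\cite{JK} give a differential inequality under which two Brownian
motions can keep a fixed copula, and Bosc~\cite{Bosc} treats more general
diffusions. Deschatre~\cite{Des} finds the exact range of
$\Pr\{B_1(t)-B_2(t)\geq\eta\}$. Kay~\cite{Kay} shows that a class of local
correlation models cannot reproduce all arbitrage-free basket option prices.
Thus there is no general reason to expect correlation to be as flexible as a
copula.

\subsection{Perfect fit of Hull and White}
Hull and White~\cite{HW} fit all tranches with one implied copula. Bu, Cai, Xia
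and Yang~\cite{BCXY} characterize, by linear programming and over several payment
dates, the tranche prices that some copula fits. These copulas are not required
to come from prescribed dynamics of the firms. Hull, Predescu and
White~\cite{HPW} start from such dynamics and examine the fit numerically. Every
structural model gives a copula. Our results supply a converse at one date. We do
not know of an earlier exact or dimension-free fitting theorem for structural
models.

\subsection{Default probabilities of Fermanian and Vigneron}
Fermanian and Vigneron~\cite{FV} consider basket payoffs at a single date and
take the conditional survival probabilities as state variables. We do the same
with default probabilities. In the Merton case their volatility is
$I(x)/\sqrt{T-t}$. The same diffusion, on another clock, is the rounding
procedure of Eldan and Naor~\cite{EN}.

Some of our tools are also borrowed. Random motion inside the faces of a polytope
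is used in discrepancy theory~\cite{LM}. The polygon inequality is the criterion
for normal variables to have a constant sum~\cite{WW}. The duality in Lemma 4.3
is that of ellipsoid fitting~\cite{SCPW}, and the curve in Lemma 4.2 is a screw
line of von Neumann and Schoenberg~\cite{NS}.

\section{$n$-dimensional loss distributions for CDOs}
Let $M_i(t)$ be the conditional probability at time $t$ that firm $i$ defaults.
If $M_i(t)$ is a smooth function of $(t,X_i(t))$ with negative space derivative,
Ito's formula turns \eqref{E:X} into $dM_i=-\sigma(t,M_i)\,dB_i$ for some
function $\sigma$, and the change of variable can be reversed. We assume that
$\sigma$ is the same for all firms. Their initial default probabilities are
arbitrary.\vspace{12pt}

\textbf{Definition 3.1}. \textit{Profile}. Let $0<T\leq\infty$. A profile is a
function $\sigma:[0,T)\times[0,1]\to[0,\infty)$ such that
\begin{enumerate}
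\item $\sigma$ is continuous and positive on $[0,T)\times(0,1)$, and
$\sigma(t,0)=\sigma(t,1)=0$,
\item $\sigma$ is bounded on $[0,T']\times[0,1]$ for each $T'<T$, and
\item $\int_0^T\min_{\delta\leq x\leq1-\delta}\sigma(t,x)^2\,dt=\infty$ for each
$\delta\in(0,1/2)$.
\end{enumerate}

\textbf{Definition 3.2}. \textit{Model}. A model started from
$(t_0,p)\in[0,T)\times[0,1]^n$ is a continuous $[0,1]^n$-valued martingale
$(M(t))_{t_0\leq t<T}$, on some filtered probability space, with
\[
M(t_0)=p,\qquad d\langle M_i\rangle=\sigma(t,M_i)^2\,dt,\quad i=1,\ldots,n.
\]
Its default vector is $D=\lim_{t\uparrow T}M(t)$. A law on $\{0,1\}^n$ is
\textit{attainable from $t_0$} if it is the law of such a vector.\vspace{12pt}

Since $\langle M_i\rangle_T<\infty$, condition 3 forces $D\in\{0,1\}^n$. Also
$\E D=p$. The attainable laws with a given mean form a convex set, because one
can choose between models at random at time $t_0$.

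Two properties of a profile will matter.
\begin{description}
\item[(A)] For each $t$, $\sigma(t,x)/x$ is nonincreasing and $\sigma(t,x)/(1-x)$
is nondecreasing in $x\in(0,1)$.
\item[(B)] For each $t$ and $x$, $\sigma(t,x)=\sigma(t,1-x)$.
\end{description}
Property (A) holds whenever $\sigma(t,\cdot)$ is concave on $(0,1)$. It is
equivalent to
\begin{equation}\label{E:tent}
\sigma(t,x)\geq\sigma(t,y)\,\tau_y(x),\qquad
\tau_y(x)=\min\Big\{\frac xy,\frac{1-x}{1-y}\Big\},
\end{equation}
for all $x\in[0,1]$ and $y\in(0,1)$. There are three main examples.
\begin{itemize}
\item \textit{Merton margins}. Each $X_i$ is a geometric Brownian motion, with
its own drift and volatility, and firm $i$ defaults if $X_i(T)$ is below its own
threshold. After taking logarithms and rescaling, default means $Y_i(T)\leq0$,
where $Y_i=Y_i(0)+B_i$. Hence $M_i=\Phi(-Y_i/\sqrt{T-t})$ and
\[
\sigma(t,x)=I(x)/\sqrt{T-t}.
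\]
Since $I''=-1/I$, both (A) and (B) hold. Conversely, in any model with this
profile and $p\in(0,1)^n$, Ito's formula and L\'evy's theorem show that each
$-\sqrt{T-t}\,\Phi^{-1}(M_i)$ is a Brownian motion in the common filtration.

\item \textit{First passage margins}. Firm $i$ defaults if
$Y_i(0)+bt+B_i(t)$ reaches $0$ before $T$, where the normalized drift $b$ is
common to all firms. Put $r=T-t$. Let $g$ be the density of the maximum on
$[0,r]$ of a Brownian motion with drift $-b$, and let $G(y)=\int_y^\infty g$.
Then $\sigma(t,x)=g(G^{-1}(x))$ for $0<x<1$. The joint density of the maximum $m$
and the endpoint $z$ is proportional to
\[
(2m-z)\exp\{-(2m-z)^2/2r-bz\},\qquad m\geq\max(z,0),
\]
which is log-concave. Marginals of log-concave densities are
log-concave~\cite{Pre}, so $\partial_x\sigma=-(g'/g)\circ G^{-1}$ is
nonincreasing and (A) holds. Property (B) fails, as
$\sigma(t,0+)=0<\sigma(t,1-)$. Condition 3 holds because
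$\sqrt r\,\sigma\to2I(x/2)$ locally uniformly as $r\to0$, by Brownian scaling.

\item \textit{Wright--Fisher margins}. Here $T=\infty$ and
$\sigma(t,x)=\sqrt{x(1-x)}$, and $D_i=1$ means that gene $i$ is fixed. Both (A)
and (B) hold.
\end{itemize}

To measure the worst fit to the number of defaults, put
\[
e_n=\sup_{t_0,\,D^\circ}\ \inf_{M}\
W_1\Big(\law\sum_{i}D_i,\ \law\sum_iD^\circ_i\Big).
\]
The supremum is over starting times and random vectors $D^\circ\in\{0,1\}^n$. The
infimum is over models started from $(t_0,\E D^\circ)$.\vspace{12pt}

\textbf{Theorem 3.1.} Let $\sigma$ be a profile.
\begin{enumerate}
\item[(i)] Suppose that (A) and (B) hold. For every $n$, every $t_0$ and every
random $D^\circ\in\{0,1\}^n$, there is a model started from $(t_0,\E D^\circ)$
in which $\sum_iD_i$ has the same law as $\sum_iD^\circ_i$. In particular
$e_n=0$.
\item[(ii)] Suppose that (A) holds. For every $n$, $t_0$, $D^\circ$ and all
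notionals $w_i>0$, there is a model started from $(t_0,\E D^\circ)$ with
\[
W_1\Big(\law\sum_iw_iD_i,\ \law\sum_iw_iD_i^\circ\Big)\leq2\max_iw_i .
\]
If moreover (B) fails, there is $c>0$ with $c\leq e_n\leq2$ for all $n\geq2$.
\item[(iii)] Suppose that (A) fails. There is $c>0$ with $e_n\geq cn$ for all
large $n$.
\end{enumerate}

The idea is to let the target loss distribution evolve together with the firms.
The constraints linking the two say that certain groups of firms must carry
certain tranches. Each binding constraint can be preserved by closing a polygon
of volatility vectors. We first reduce the construction to one in which the
volatilities are frozen for short periods.

\subsection{Passage to the limit}
An \textit{$\varepsilon$-scheme} from $(t_0,p)$ is a continuous $[0,1]^n$-valued
martingale $P$ on $[t_0,T)$ with $P(t_0)=p$ and
\[
d\langle P_i\rangle=\sigma(\theta_t,P_i(\theta_t))^2\,dt,
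\]
where the random times $\theta_t$ satisfy
$\max(t_0,t-\varepsilon)\leq\theta_t\leq t$.\vspace{12pt}

\textbf{Lemma 3.2.} Any sequence of $\varepsilon$-schemes from $(t_0,p)$, with
$\varepsilon\to0$, has a subsequence that converges in law, locally uniformly on
$[t_0,T)$, to a model.\vspace{12pt}

\textbf{Proof.} The volatilities are bounded on compact time intervals, so the
laws are tight. A limit $M$ is a bounded continuous martingale in its own
filtration. Let $f\in C^2[0,1]$, with $f''$ compactly supported in $(0,1)$. Then
\[
f(P_i(t))-\frac12\int_{t_0}^tf''(P_i(s))\,\sigma(\theta_s,P_i(\theta_s))^2\,ds
\]
is a martingale. By tightness, $P_i(s)-P_i(\theta_s)\to0$ in probability, locally
uniformly in $s$. Since $\sigma$ is continuous near the support of $f''$, it
follows that $f(M_i)-\frac12\int f''(M_i)\sigma(s,M_i)^2ds$ is a martingale in the
filtration of $M$. Comparison with Ito's formula gives
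\[
f''(M_i)\,d\langle M_i\rangle=f''(M_i)\,\sigma(t,M_i)^2\,dt .
\]
Let $f''$ increase to $\one_{(0,1)}$. This identifies $d\langle M_i\rangle$ while
$0<M_i<1$. Once it reaches $0$ or $1$, the martingale $M_i$ is constant and
$\sigma(t,M_i)=0$. \done

For the impossibility results we use the following estimate. For $0<p_i<1$, as
$h\to0$,
\begin{equation}\label{E:short}
\mathrm{Var}\,M_i(t_0+h)=\E\int_{t_0}^{t_0+h}\sigma(s,M_i(s))^2\,ds
=h\,\sigma(t_0,p_i)^2+o(h).
\end{equation}
The error is uniform over all models and all $n$, and locally uniform in $p_i$.
Indeed $\sigma$ is bounded near $t_0$, so $\Pr\{|M_i(s)-p_i|>r\}\leq Ch/r^2$ for
$s\leq t_0+h$, and $\sigma$ is continuous at $(t_0,p_i)$.

\subsection{Blocks and tranches}
Fix the notionals, and write $w(S)=\sum_{i\in S}w_i$, $\bar w=\sum_iw_i$ and
$w_{\max}=\max_iw_i$. The numbers $w(S)$ cut $[0,\bar w)$ into finitely many
half-open intervals, which we call cells.\vspace{12pt}

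\textbf{Definition 3.3}. \textit{State}. A state consists of
\begin{enumerate}
\item an ordered partition of the firms into blocks $S_1,\ldots,S_m$, to which we
assign consecutive tranches $J_k=[a_k,a_{k+1})$, with $a_1=0$ and
$a_{k+1}=a_k+w(S_k)$,
\item a vector $p\in[0,1]^n$, and
\item a nonincreasing function $q:[0,\bar w)\to[0,1]$, constant on cells,
\end{enumerate}
such that for each $k$ and each $S\subseteq S_k$,
\begin{equation}\label{E:maj}
\sum_{i\in S}w_ip_i\leq\int_{a_k}^{a_k+w(S)}q(s)\,ds,
\qquad\text{with equality for }S=S_k.
\end{equation}

Given the target $L^\circ=\sum_iw_iD_i^\circ$, the \textit{initial state} has a
single block, $p=\E D^\circ$ and $q(s)=\Pr\{L^\circ>s\}$. It satisfies
\eqref{E:maj} because $\sum_{i\in S}w_iD_i^\circ\leq\min(L^\circ,w(S))$.

Let $\alpha_k$ and $\beta_k$ be the least and greatest values of $q$ on $J_k$.
Applying \eqref{E:maj} to $\{i\}$ and to $S_k\setminus\{i\}$ gives
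$\alpha_k\leq p_i\leq\beta_k$ for $i\in S_k$. Let $p^*$ be the nonincreasing step
function on $J_k$ that gives each $i\in S_k$ an interval of length $w_i$ with
value $p_i$. By \eqref{E:maj}, $\int_{a_k}^sp^*\leq\int_{a_k}^sq$ at the
breakpoints of $p^*$. The inequality extends to all $s\in J_k$, since between
breakpoints the left side is linear and the right side is concave. The total
integrals agree, so $q$ majorizes $p^*$. The inequality of Hardy, Littlewood and
P\'olya~\cite{MOA} then gives
\begin{equation}\label{E:HLP}
\sum_{i\in S_k}w_i\,\psi(p_i)\geq\int_{J_k}\psi(q(s))\,ds
\qquad\text{for every continuous concave }\psi .
\end{equation}

We need one more elementary inequality. Let $f$ and $g$ be nonincreasing
functions on an interval, with values in $[\alpha,\beta]$ and equal integrals. Let
$d(x)=\min(x-\alpha,\beta-x)$. Then
\begin{equation}\label{E:round}
\int|f-g|\leq2\int\big(d(f)+d(g)\big).
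\end{equation}
To see this, round $f$ and $g$ to the nearer of $\alpha$ and $\beta$, rounding
ties upwards. The results $\hat f,\hat g$ are nonincreasing and take at most two
values, so $\hat f-\hat g$ does not change sign. Hence
$\int|\hat f-\hat g|=|\int(\hat f-\hat g)|\leq\int(d(f)+d(g))$, and the triangle
inequality gives \eqref{E:round}.

Call the block $S_k$ \textit{unbalanced} at time $t$ if some $i\in S_k$ satisfies
\begin{equation}\label{E:unb}
w_i\,\sigma(t,p_i)>\sum_{j\in S_k\setminus\{i\}}w_j\,\sigma(t,p_j)
+\int_{J_k}\sigma(t,q(s))\,ds .
\end{equation}

\textbf{Lemma 3.3.} Assume (A), and fix a time $t$ and a state.
\begin{enumerate}
\item[(a)] If $S_k$ is unbalanced, then $\alpha_k<\beta_k$ and
$\int_{J_k}|p^*-q|\leq2w_{\max}(\beta_k-\alpha_k)$.
\item[(b)] If (B) holds and all $w_i=1$, no block is unbalanced.
\item[(c)] If no block is unbalanced, there are vectors $v_i\in\Real^2$, one for
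each firm, and $u_y\in\Real^2$, one for each value $y$ of $q$, such that
\[
|v_i|=\sigma(t,p_i),\qquad|u_y|=\sigma(t,y),\qquad
\sum_{i\in S_k}w_iv_i=\int_{J_k}u_{q(s)}\,ds\quad\text{for all }k.
\]
\end{enumerate}

\textbf{Proof.} We suppress $t$.

(a) Write $\alpha,\beta$ for $\alpha_k,\beta_k$. If $\alpha=\beta$, the integral
in \eqref{E:unb} is $w(S_k)\sigma(p_i)$, so \eqref{E:unb} fails. Thus
$\alpha<\beta$. Put $y=p_i$, which lies in $(0,1)$ since $\sigma(y)>0$. By
\eqref{E:tent} and \eqref{E:unb},
\[
\sum_{j\in S_k\setminus\{i\}}w_j\tau_y(p_j)+\int_{J_k}\tau_y(q)<w_i .
\]
Let $\gamma=\max(y-\alpha,\beta-y)$, so that $d(y)=\beta-\alpha-\gamma$. We have
\[
x-\alpha\leq(y-\alpha)\frac xy\quad(\alpha\leq x\leq y),\qquad
\beta-x\leq(\beta-y)\frac{1-x}{1-y}\quad(y\leq x\leq\beta).
\]
Hence $d\leq\gamma\tau_y$ on $[\alpha,\beta]$, and
\[
\int_{J_k}\big(d(p^*)+d(q)\big)\leq w_i\,d(y)+\gamma w_i=w_i(\beta-\alpha).
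\]
Now apply \eqref{E:round}.

(b) Extend $\sigma$ to $\Real$ with period $1$. By (B) it is even. It is also
subadditive. Indeed, for $x,y\in(0,1)$ with $x+y<1$, property (A) gives
$\sigma(x)\geq\frac x{x+y}\sigma(x+y)$ and
$\sigma(y)\geq\frac y{x+y}\sigma(x+y)$. The case $x+y>1$ follows on replacing
$x,y$ by $1-x,1-y$, and the case $x+y=1$ is trivial.

The cells are now unit intervals. If $q_l$ are the values of $q$ on the cells of
$J_k$, the equality in \eqref{E:maj} reads
$p_i=\sum_lq_l-\sum_{j\in S_k\setminus\{i\}}p_j$. Subadditivity therefore excludes
\eqref{E:unb}.

(c) Fix $k$, and let $\ell_y$ be the length of $\{s\in J_k:q(s)=y\}$. Consider the
list of numbers $w_i\sigma(p_i)$, for $i\in S_k$, and $\ell_y\sigma(y)$, for the
values $y$ of $q$ on $J_k$. None of them exceeds the sum of the others. For
numbers of the first kind this is the hypothesis. For the second kind we may
assume $0<y<1$, and then \eqref{E:tent} and \eqref{E:HLP} give
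\[
\sum_{i\in S_k}w_i\sigma(p_i)\geq\sigma(y)\sum_{i\in S_k}w_i\tau_y(p_i)
\geq\sigma(y)\int_{J_k}\tau_y(q)\geq\ell_y\,\sigma(y).
\]
So these numbers are the side lengths of a closed plane polygon, possibly
degenerate. Writing its sides as $w_iv_i$ and $-\ell_yu_y$ gives the vectors for
the block $S_k$.

It remains to make the $u_y$ agree between blocks. Since $q$ is monotone,
$\beta_k$ is the only value on $J_k$ that can occur on an earlier tranche. Treat
the blocks in order, and rotate each polygon so that $u_{\beta_k}$ agrees with its
earlier choice, if there was one. \done

\subsection{Proof of Theorem 3.1}
\textit{The construction.} Assume (A). Two operations turn a state into another
state with the same $p$.
\begin{itemize}
\item \textit{Split}. If \eqref{E:maj} is an equality for a nonempty proper subset
$S$ of $S_k$, replace $S_k$ by $S$ followed by $S_k\setminus S$. The constraint for
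$S'\subseteq S_k\setminus S$ follows by subtracting this equality from the old
constraint for $S\cup S'$.
\item \textit{Reset}. If $S_k$ is unbalanced, replace $q$ by $p^*$ on $J_k$, and
replace $S_k$ by its singletons in nonincreasing order of $p_i$. The new $q$ is
constant on cells. It is nonincreasing because $\alpha_k\leq p^*\leq\beta_k$.
\end{itemize}

Let $Z$ be a plane Brownian motion, and fix $\varepsilon>0$. Begin at time $t_0$
in the initial state. At the start $\theta$ of each step, perform splits and
resets, in some fixed order of priority, until neither is possible. Then take the
vectors of Lemma 3.3(c), chosen measurably in the time and the state, and let
\[
P_i(t)=p_i+v_i\cdot(Z(t)-Z(\theta)),\qquad
q_t(s)=q(s)+u_{q(s)}\cdot(Z(t)-Z(\theta)).
\]
For a fixed ordered partition, the pairs $(p,q)$ form a polytope. It is defined by
\eqref{E:maj}, the bounds $0$ and $1$, and the order of $q$ on adjacent cells.
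Every one of these constraints that is an equality at time $\theta$ remains an
equality:
\begin{itemize}
\item for \eqref{E:maj}, only whole blocks give nontrivial equalities, since no
split is possible, and Lemma 3.3(c) preserves these;
\item coordinates equal to $0$ or $1$ have zero volatility;
\item cells with equal values of $q$ move together.
\end{itemize}
End the step at time $\theta+\varepsilon$, or earlier if a further constraint
becomes an equality, and start the next step.

The steps do not accumulate before $T$. There are at most $n-1$ splits. After a
reset, each firm involved forms a block on whose tranche $q$ is constant. This
remains so, and by Lemma 3.3(a) the block is never reset again. So there are at
most $n$ resets. Between operations, each step shorter than $\varepsilon$ adds an
equality, and the number of constraints is finite. Thus $P$ is an
$\varepsilon$-scheme.\vspace{12pt}

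\textit{The cost of the resets.} Let $H=\sum_k(\beta_k-\alpha_k)$. Initially
$H\leq1$, and always $H\geq0$. For a fixed partition $H$ is linear in $q$, so
during the steps it moves as a martingale. A split does not increase $H$, and a
reset of $S_k$ lowers it by $\beta_k-\alpha_k$. Hence the expected sum of
$\beta_k-\alpha_k$ over all resets is at most $1$. The process $q_t$ is a
martingale plus the jumps made at resets, so Lemma 3.3(a) gives
\begin{equation}\label{E:cost}
\int_0^{\bar w}\big|\E q_t(s)-\Pr\{L^\circ>s\}\big|\,ds\leq2w_{\max}.
\end{equation}
Under the hypotheses of (i) there are no resets, by Lemma 3.3(b), and the left
side is zero.\vspace{12pt}

\textit{The limit.} Let $\Lambda=\sum_iw_iP_i(t)$, which equals $\int q_t$, and
let $d_0(x)=\min(x,1-x)$. By \eqref{E:round} on $[0,\bar w)$ with
$[\alpha,\beta]=[0,1]$, and by \eqref{E:HLP} on each tranche,
\[
\int_0^{\bar w}\big|q_t-\one_{[0,\Lambda)}\big|\leq2\int_0^{\bar w}d_0(q_t)
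\leq2\sum_iw_i\,d_0(P_i(t)).
\]
Taking expectations and using \eqref{E:cost}, we obtain
\[
W_1\Big(\law\sum_iw_iP_i(t),\ \law L^\circ\Big)
\leq2w_{\max}+2\sum_iw_i\,\E\,d_0(P_i(t)).
\]
By Lemma 3.2 there is a model $M$ that satisfies the same inequality for all
$t<T$. As $t\uparrow T$, the last sum tends to zero. This proves the upper bound
in (ii). Under the hypotheses of (i) the term $2w_{\max}$ is absent, which proves
(i).\vspace{12pt}

\textit{Failure of (B).} Suppose that $\sigma(t_0,x)\neq\sigma(t_0,1-x)$. Take
$p=(x,1-x,0,\ldots,0)$ and a target with exactly one default. In any model the
error is
\[
\E|D_1+D_2-1|=\E(D_1+D_2-1)^2\geq\mathrm{Var}\,(M_1+M_2)(t_0+h).
\]
By \eqref{E:short} and the triangle inequality in $L^2$, the right side is at
least $h\,(|\sigma(t_0,x)-\sigma(t_0,1-x)|+o(1))^2$. Fixing a small $h$ completes
the proof of (ii).\vspace{12pt}

\textit{Failure of (A).} Exchanging default and survival does not change $e_n$.
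So we may suppose that $\sigma(t_0,x)<\kappa\,\sigma(t_0,y)$ for some $0<x<y<1$,
where $\kappa=x/y$. By continuity we may take $\kappa$ rational. Let $m$ be the
largest integer with $2m\leq n$ and $\kappa m$ an integer. Then $m\geq n/3$ for
large $n$.

Take $m$ firms with default probability $y$, another $m$ with probability $x$, and
give any remaining firms probability $0$. The target is as follows. On an event
$E$ of probability $y$, all of the first group default, together with $\kappa m$
firms chosen uniformly from the second group. Outside $E$ no firm defaults. The
number of defaults is $m(1+\kappa)\one_E$.

Suppose that a model has error $\delta m$. Write $\bar D^{(1)},\bar D^{(2)}$ for
the averages of $D_i$ over the two groups. On an extension of its probability
space we can realize $E$ so that
\[
\E\big|\bar D^{(1)}+\bar D^{(2)}-(1+\kappa)\one_E\big|=\delta .
\]
In particular $\E[\bar D^{(1)}\one_{E^c}]\leq\delta$. For $j$ in the first group,
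$\E D_j=\Pr(E)$, and so $\E|D_j-\one_E|=2\,\E[D_j\one_{E^c}]$. The average of these
numbers is at most $2\delta$. Therefore $\E|\bar D^{(1)}-\one_E|\leq2\delta$ and
$\E|\bar D^{(2)}-\kappa\one_E|\leq3\delta$. For some $j$ in the first group it
follows that
\[
\E(\bar D^{(2)}-\kappa D_j)^2\leq\E|\bar D^{(2)}-\kappa D_j|\leq5\delta .
\]
Now condition on the model's information at time $t_0+h$. The triangle inequality
and \eqref{E:short} give
\begin{align*}
\sqrt{5\delta}&\geq\kappa\,\|M_j(t_0+h)-y\|_2-\|\bar M^{(2)}(t_0+h)-x\|_2\\
&\geq\sqrt h\,\big(\kappa\,\sigma(t_0,y)-\sigma(t_0,x)+o(1)\big).
\end{align*}
The error term does not depend on $n$ or on the model. Fixing a small $h$ bounds
$\delta$ below by a positive constant, and (iii) follows. \done

The last argument, with $x=y$ and $\kappa=1$, explains the assumption of a common
profile. If two groups of $m$ firms have profiles that differ at some point, the
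worst-case error is at least a constant times $m$.

Part (i) also shows that, under (A) and (B), every exchangeable law on $\{0,1\}^n$
is attainable. One fits the number of defaults and relabels the firms by a uniform
random permutation. This covers the default law at $T$ of every conditionally
independent homogeneous portfolio.

\section{$n$-dimensional joint default laws}
We now ask for the law of the whole vector $D$. This is what is needed to price
claims on all subportfolios together.\vspace{12pt}

\textbf{Theorem 4.1.}
\begin{enumerate}
\item[(i)] For Merton margins and any $t_0$, every law on $\{0,1\}^n$ is
attainable if and only if $n\leq6$. For $n\geq7$ there is a nonempty open set of
laws that are not attainable.
\item[(ii)] For a profile $\sigma$, the following are equivalent:
\begin{enumerate}
\item[1.] every law on $\{0,1\}^7$ is attainable from every $t_0$;
\item[2.] for all $n$, every law on $\{0,1\}^n$ is attainable from every $t_0$;
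\item[3.] $\sigma(t,x)^2=c(t)\,x(1-x)$ for some function $c$.
\end{enumerate}
\end{enumerate}

With the notionals $w_i=2^i$, the loss determines $D$. So part (i) shows that the
exact fit in Theorem 3.1(i) does not extend to unequal notionals.

For a function $f$ on $[0,1]$, and $x,y,z>0$ with $x+y+z<1$, put
\[
\Delta f(x,y,z)=f(x+y+z)-f(x+y)-f(x+z)-f(y+z)+f(x)+f(y)+f(z).
\]

\textbf{Lemma 4.2.} Let $V=I^2$.
\begin{enumerate}
\item[(a)] $\Delta V(x,y,z)<0$.
\item[(b)] There is a curve $\Gamma$ in a Hilbert space with
$|\Gamma(b)-\Gamma(a)|=I(b-a)$ for $0\leq a\leq b\leq1$. In particular
$\Gamma(1)=\Gamma(0)$.
\end{enumerate}

\textbf{Proof.} With $\zeta=\Phi^{-1}(x)$ we have
\[
V'(x)=-2\zeta\varphi(\zeta),\qquad V''(x)=2(\zeta^2-1),\qquad
V'''(x)=4\zeta/\varphi(\zeta).
\]
Thus $V'''$ is strictly increasing and $V'''(1-x)=-V'''(x)$. Also
$|V'''(x)|\leq4/\min(x,1-x)$, by the usual normal tail bound.

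(a) Since $V(0)=0$, $\Delta V$ is the integral of $V'''(r_1+r_2+r_3)$ over the box
$[0,x]\times[0,y]\times[0,z]$. The integral converges absolutely. Put
$r=r_1+r_2+r_3$ and $s=x+y+z<1$. Reflecting the box in its centre shows that
$2\Delta V$ is the integral of $V'''(r)+V'''(s-r)$. This is negative, because
$V'''(s-r)<V'''(1-r)=-V'''(r)$.

(b) The function $V$ is symmetric about $1/2$, both $V$ and $V'$ vanish at $0$ and
$1$, and $V''$ is integrable. Its Fourier series therefore converges uniformly,
and two integrations by parts give
\[
V(x)=\sum_{k\geq1}c_k(1-\cos2\pi kx),\qquad
c_k=\frac2{(2\pi k)^2}\int_0^1V''(x)\cos2\pi kx\,dx .
\]
For a convex integrable function $f$ on $(0,2\pi)$,
\[
\int_0^{2\pi}f(\theta)\cos\theta\,d\theta=\int_0^{\pi/2}
\big[f(\theta)-f(\pi-\theta)-f(\pi+\theta)+f(2\pi-\theta)\big]\cos\theta\,d\theta
\geq0 .
\]
Applying this to the convex function $V''$ on each period gives $c_k\geq0$. Take
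$\Gamma(x)=(\sqrt{c_k/2}\,e^{2\pi\mathrm ikx})_{k\geq1}$, regarded as a point of a
real Hilbert space. \done

A \textit{centred vector measure} on a finite set $\Omega$ is a family of
Euclidean vectors $u_\omega$, $\omega\in\Omega$, with sum zero. We write
$u(A)=\sum_{\omega\in A}u_\omega$.\vspace{12pt}

\textbf{Lemma 4.3.} Let $\nu$ be a strictly positive probability on a finite set
$\Omega$. Let $A_1,\ldots,A_n$, with $n\leq6$, be subsets whose indicators,
together with the constants, span all functions on $\Omega$. Then there is a
centred vector measure with $|u(A_i)|=I(\nu(A_i))$ for all $i$.\vspace{12pt}

\textbf{Proof.} The conditions for a set and for its complement are the same, and
they hold automatically for $\emptyset$ and $\Omega$. So we may assume that the
$A_i$ define distinct nontrivial bipartitions. With $r=|\Omega|-1$, this gives
$r\leq n\leq2^r-1$. Hence either $n-r\leq2$, or $(n,r)=(6,3)$. The case $n\leq1$
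is trivial. Write $p_i=\nu(A_i)$.\vspace{6pt}

\textit{Case 1: $n-r\leq2$.} The vectors $(|u(A_i)|^2)_{i\leq n}$, as $u$ ranges
over centred vector measures, form a convex cone, as one sees by taking orthogonal
sums. The cone is closed, because $u$ can be taken in $\Real^r$ and is a linear
function of the $u(A_i)$. Suppose that it does not contain $(V(p_i))_{i\leq n}$.
Then there are numbers $\lambda_i$ with
\begin{equation}\label{E:sep}
\sum_i\lambda_iV(p_i)<0\leq\sum_i\lambda_i|u(A_i)|^2\qquad\text{for all }u.
\end{equation}
For scalar $u$, the vectors $(u(A_i))_{i\leq n}$ fill an $r$-dimensional subspace
of $\Real^n$, on which the form $\sum_i\lambda_ix_i^2$ is nonnegative. So at most
$n-r\leq2$ of the $\lambda_i$ are negative. Say $\lambda_i\geq0$ for $i\geq3$.

Let $N$ be a standard normal vector in the plane. For unit vectors
$\eta_1,\eta_2$, consider the events $E_k=\{N\cdot\eta_k\leq\Phi^{-1}(p_k)\}$. As
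the angle between the two vectors goes from $0$ to $\pi$, $\Pr(E_1\cap E_2)$ moves
continuously from the upper to the lower Fr\'echet bound. Choose the angle for
which it equals $\nu(A_1\cap A_2)$. With additional randomness we can then
construct $\xi$ with law $\nu$ such that $\{\xi\in A_k\}=E_k$ for $k=1,2$. Put
\[
u(A)=\E\big[N\,\one\{\xi\in A\}\big].
\]
Among events of a given probability, the integral of a standard normal variable is
largest on its upper tail. Hence $|u(A)|\leq I(\nu(A))$ for every $A$, with
equality for $A_1$ and $A_2$. It follows that
$\sum_i\lambda_i|u(A_i)|^2\leq\sum_i\lambda_iV(p_i)$, which contradicts
\eqref{E:sep}.\vspace{6pt}

\textit{Case 2: $(n,r)=(6,3)$.} Now $\Omega=\{1,2,3,4\}$. It has seven nontrivial
bipartitions, four that separate a singleton and three into pairs. Exactly one is
missing.

Suppose that the missing one is a partition into pairs. Relabel so that it is
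$\{1,3\}\,|\,\{2,4\}$. Put $s_0=0$, $s_k=\nu_1+\cdots+\nu_k$ and
$u_k=\Gamma(s_k)-\Gamma(s_{k-1})$. Each of the other six bipartitions has a side
consisting of consecutive integers, so Lemma 4.2(b) gives the required lengths.

Suppose instead that the missing one separates the singleton $\{4\}$. We need the
symmetric $3\times3$ matrix $G$ given by
\[
G_{ii}=V(\nu_i),\qquad2G_{ij}=V(\nu_i+\nu_j)-V(\nu_i)-V(\nu_j)\quad(i\neq j)
\]
to be positive semidefinite. It is then the Gram matrix of suitable $u_1,u_2,u_3$,
and we set $u_4=-u_1-u_2-u_3$.

For $1\leq i<j\leq3$, apply the previous paragraph with the bipartition containing
the pair $\{i,j\}$ as the missing one. Let $G^{ij}$ be the Gram matrix of the
resulting $u_1,u_2,u_3$. It agrees with $G$ outside the entries $(i,j)$ and
$(j,i)$. Its entries sum to $V(\nu_4)=V(\nu_1+\nu_2+\nu_3)$, whereas those of $G$
sum to $V(\nu_1+\nu_2+\nu_3)-\Delta V(\nu_1,\nu_2,\nu_3)$. Therefore
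\[
z^TGz=z^TG^{ij}z-\Delta V(\nu_1,\nu_2,\nu_3)\,z_iz_j,\qquad z\in\Real^3 .
\]
Among any three real numbers, two have a nonnegative product. For that pair, Lemma
4.2(a) shows that $z^TGz\geq0$. \done

\textbf{Proof of Theorem 4.1.} \textit{Attainability.} By convexity, it is enough
to attain each extreme point $\pi$ of the polytope of laws with mean $p$. The
support $\Omega\subseteq\{0,1\}^n$ of such a law is affinely independent, since an
affine relation would allow $\pi$ to be perturbed in two opposite directions. Put
$A_i=\{\omega\in\Omega:\omega_i=1\}$.

Suppose that, for each $t$ and each probability $\nu$ on $\Omega$, there is a
centred vector measure on the support of $\nu$ with
\begin{equation}\label{E:vm}
|u(A_i)|=\sigma(t,\nu(A_i)),\qquad i=1,\ldots,n.
\end{equation}
We may choose it measurably, with values in $\Real^{|\Omega|}$. Start from
$\nu=\pi$ and let $d\nu_\omega=u_\omega\cdot dZ$, where $Z$ is a standard Brownian
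motion in that space. Update $u$ whenever time $\varepsilon$ has elapsed or an
atom of $\nu$ vanishes. Then $(\nu(A_i))_{i\leq n}$ is an $\varepsilon$-scheme in
the convex hull of $\Omega$. By Lemma 3.2 there is a model that stays in this
hull. Its default vector is a vertex of the cube, so it lies in $\Omega$. It has
mean $p$, so by affine independence its law is $\pi$.

For Merton margins and $n\leq6$, Lemma 4.3 gives \eqref{E:vm} after division by
$\sqrt{T-t}$. Its spanning hypothesis is the affine independence of the support of
$\nu$. For $\sigma^2=c(t)x(1-x)$ and any $n$, take
\[
u(A)=\sqrt{c(t)}\,\big(\sqrt{\nu_\omega}\,(\one_A(\omega)-\nu(A))\big)_{\omega\in\Omega}.
\]
This is the usual multi-allele Wright--Fisher diffusion. We have proved the
positive part of (i), and the implication from 3 to 2 in (ii). Clearly 2 implies
1.\vspace{12pt}

\textit{The seven firms.} Let $E_1,E_2,E_3$ be disjoint events with probabilities
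$x,y,z>0$, where $x+y+z<1$. Index seven firms by the nonempty sets
$S\subseteq\{1,2,3\}$, and let firm $S$ default on $\bigcup_{k\in S}E_k$. Call the
resulting law $\pi_7$. If a model attains it, then $D_S=\sum_{k\in S}D_{\{k\}}$,
and by conditioning $M_S=\sum_{k\in S}M_{\{k\}}$. The identity
\[
(a+b+c)^2-(a+b)^2-(a+c)^2-(b+c)^2+a^2+b^2+c^2=0
\]
then gives
\begin{equation}\label{E:seven}
\sum_S(-1)^{|S|+1}\,\mathrm{Var}\,M_S(t_0+h)=0 .
\end{equation}
Dividing by $h$ and using \eqref{E:short}, we obtain
\begin{equation}\label{E:frechet}
\Delta f(x,y,z)=0,\qquad\text{where }f=\sigma(t_0,\cdot)^2 .
\end{equation}
For Merton margins this contradicts Lemma 4.2(a).

The contradiction is stable. If the law of $D$ is within $\delta$ of $\pi_7$ in
total variation, then $\|M_S-\sum_{k\in S}M_{\{k\}}\|_2\leq3\sqrt\delta$ at all
times. The left side of \eqref{E:seven} is then $O(\sqrt\delta)$, uniformly in
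$h$. On the other hand, by the uniformity in \eqref{E:short}, there is a fixed
small $h$ for which it is below a negative constant, for all initial probabilities
near those of $\pi_7$. So a neighbourhood of $\pi_7$ is not attainable. For $n>7$,
consider the first seven firms. This completes the proof of (i).\vspace{12pt}

\textit{The characterization.} Assume 1 in (ii), and fix $t_0$. Then
\eqref{E:frechet} holds for all admissible $x,y,z$. It says that
\[
b(x,z)=f(x+z)-f(x)-f(z)
\]
is additive in $x$ on $(0,1-z)$. By continuity $b(x,z)=k(z)x$ for some function
$k$. The symmetry of $b$ gives $k(z)/z=k(x)/x$ whenever $x+z<1$, so $b(x,z)=2axz$
for a constant $a$. Thus $f(x)-ax^2$ is additive and continuous, and
$f(x)=ax^2+cx$ on $(0,1)$ for a constant $c$.

Finally, the law with $p=(x,1-x,0,\ldots,0)$ and exactly one default is
attainable. In that model $M_2=1-M_1$, and \eqref{E:short} gives $f(x)=f(1-x)$.
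Letting $x\to0$ gives $a=-c$, which is 3. \done

\section{Local correlation for Merton margins}
The models above may use randomness beyond the firm values. We now remove it. Fix
$t_0=0$ and $p\in(0,1)^n$, and use the coordinates $Y_i$ of Section 3, so that
$Y_i(0)=-\sqrt T\,\Phi^{-1}(p_i)$ and $D_i=\one\{Y_i(T)\leq0\}$. For a Borel
function $\rho(t,y)$ with values in the correlation matrices, consider
\begin{equation}\label{E:loc}
dY(t)=\rho(t,Y(t))^{1/2}\,dW(t),
\end{equation}
where $W$ is a standard $n$-dimensional Brownian motion. In terms of the firm
values, this is \eqref{E:X} with $\rho$ a function of $(t,X(t))$.\vspace{12pt}

\textbf{Theorem 5.1.} Let $\mathcal P$ be the polytope of all laws of $\sum_iD_i$
that copulas permit with margins $p$. If $n\leq6$, $\mathcal P$ may instead be the
polytope of all laws of $D$ with margins $p$.
\begin{enumerate}
\item[(i)] Each point of $\mathcal P$ is produced by a weak solution of
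\eqref{E:loc} for some $\rho$.
\item[(ii)] For each point of the relative interior of $\mathcal P$, $\rho$ can be
chosen uniformly positive definite, smooth in $y$, and locally Lipschitz in $y$
uniformly in $t$. Equation \eqref{E:loc} then has a unique strong solution, which
produces that point.
\end{enumerate}

\textbf{Proof.} We use the following case of the mimicking theorem of Brunick and
Shreve~\cite[Corollary 3.7]{BS}. Let $\tilde Y$ be a continuous martingale with
$d\langle\tilde Y\rangle=R(t)\,dt$, where $R$ is bounded, and let
$\rho(t,y)=\E[R(t)\mid\tilde Y(t)=y]$. Then \eqref{E:loc} has a weak solution such
that $Y(t)$ and $\tilde Y(t)$ have the same law for each $t$. Averages of
correlation matrices are correlation matrices, so (i) follows from Theorems 3.1
and 4.1.

For (ii) we smooth with independent Gaussian noise, a standard device for
Fokker--Planck equations (see~\cite{Fig}). For $0<\varepsilon<\min(1,T)$, let
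$\mathcal P_\varepsilon\subseteq\mathcal P$ be the set of points produced by
processes
\begin{equation}\label{E:smooth}
\tilde Y=Y(0)+\sqrt{1-\varepsilon}\,B+\sqrt\varepsilon\,Z .
\end{equation}
Here the coordinates of $B$ are Brownian motions in a common filtration, whose
correlation $R(t)$ equals $\Id$ for $t\leq\varepsilon$, and $Z$ is a standard
$n$-dimensional Brownian motion independent of that filtration.

Each $\mathcal P_\varepsilon$ is convex, by mixing at time zero. These sets
increase as $\varepsilon$ decreases, since part of the noise $Z$ can be absorbed
into $B$. Their union is dense in $\mathcal P$. Indeed, take any model, replace
the increments of its Brownian motions on $[0,\varepsilon]$ by independent ones,
and form \eqref{E:smooth}. As $\varepsilon\to0$, the terminal value converges in
$L^2$ to the original one, whose coordinates have no atom at $0$. A dense convex
subset of a polytope contains its relative interior. So every point in (ii) is
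produced by some process \eqref{E:smooth}.

Put $U=Y(0)+\sqrt{1-\varepsilon}\,B$ and $g_t(y)=\exp(-|y|^2/2\varepsilon t)$. The
mimicking coefficient of \eqref{E:smooth} is
\[
\rho(t,y)=\varepsilon\,\Id+(1-\varepsilon)\,
\frac{\E[R(t)\,g_t(y-U(t))]}{\E[g_t(y-U(t))]} .
\]
It equals $\Id$ for $t\leq\varepsilon$. For $\varepsilon\leq t\leq T$, the
numerator and denominator have $y$-derivatives of every order bounded uniformly in
$t$. The denominator is bounded below for $y$ in compact sets, since $\E|U(t)|^2$
is bounded. Finally $\rho-\varepsilon\,\Id$ is positive semidefinite. Hence
$\rho^{1/2}$ is bounded and locally Lipschitz in $y$, uniformly in $t$. So
\eqref{E:loc} has a unique strong solution, and its law is that of the mimicking
process. \done

\section{Conclusion}
At a single horizon, and for a common profile, the ability of a correlation model
to fit the number of defaults is decided by the two properties (A) and (B). Merton
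margins have both, so a local correlation fits every distribution that a copula
can fit, for any number of firms. First passage margins with a common normalized
drift have only (A), and they fit to within two names. For the joint law of the
individual defaults, Merton margins are as flexible as copulas for up to six firms
and no further, while Wright--Fisher margins have no such limit.

We have not treated several payment dates at once, or the law of the firm values
away from their default thresholds. We also leave open how much of Theorem 3.1
survives when $\rho_{ij}$ may depend only on time and on the firms $i$ and $j$.

\end{document}
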